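# TOTAL VARIATION MINIMIZATION WITH UNBOUNDED DATA: EXACT FINITE ELEMENT CONVERGENCE EXPONENTS ON THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation of the Rudin–Osher–Fatemi problem on the unit cube by continuous, piecewise affine finite elements is analyzed for data in the spaces $\operatorname{Lip}(\beta;L^p)$, $0\le\beta\le1$, $2\le p\le\infty$. Error estimates in $L^2$ are proved for shape-regular triangulations. Their exponents are shown to be optimal, in the worst case over the data, on quasi-uniform triangulations whose side normals avoid some direction. In two dimensions the rate $h^{1/5}$ holds for every square integrable datum, uniformly on compact sets of data. In higher dimensions a second, slower regime occurs for rough data, and at the transition between the regimes the upper and lower bounds differ by a logarithmic factor. The main tool is a comparison function in which every level set of the solution is mollified with its own spatially varying radius.

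**Key words.** total variation, finite elements, error estimates, lower bounds, level sets

**AMS subject classifications.** 65N15, 65N30, 49Q20

## 1. Introduction.

Let $\Omega=(0,1)^d$, $d\ge2$, $\alpha>0$, and $g\in L^2(\Omega)$. We study the functional
$$E(v)=\|Dv\|+(\alpha/2)\|v-g\|_{L^2(\Omega)}^2$$
from [ROF92], where $\|Dv\|$ is the isotropic total variation. Its minimizer in $BV(\Omega)\cap L^2(\Omega)$ is denoted by $u$. Its minimizer among continuous, piecewise affine functions on a shape-regular triangulation of mesh-size $h$ is denoted by $u_h$. Bartels [Bar12, Theorem 3.1] proved that $u_h\to u$, and that
$$\|u-u_h\|_{L^2(\Omega)}\le ch^{\beta/(2+2\beta)}\quad\text{if } d=2 \text{ and } u\in\operatorname{Lip}(\beta;L^2).\tag{1.1}$$
We ask what the true exponents are, whether a regularity assumption is needed, and what changes if $d\ge3$.

Under the hypotheses of (1.1) we obtain the exponent $\max\{1/5,\beta/(2+\beta)\}$. The rate $h^{1/5}$ requires nothing beyond $d=2$ and $g\in L^2(\Omega)$. Our main result concerns data $g\in\operatorname{Lip}(\beta;L^p)$ with $0\le\beta\le1$, $2\le p\le\infty$, and $(\beta,p)\ne(0,2)$. Set
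$$q=p(1+\beta),\qquad \sigma=\frac{(\beta-1/p)_+}{1-1/p},\qquad s=1+\beta-\frac{1-\sigma}{p}.\tag{1.2}$$
Thus $q>2$, $s=\beta+1-1/p$ if $\beta\le1/p$, and $s=1+\sigma$ if $\beta\ge1/p$. We prove that the error is $O(h^\kappa)$ with
$$\kappa=\frac{s}{2+s}\quad\text{if } d=2,\qquad \kappa=\min\Big\{\frac{s}{2+s},\frac{q-2}{2}\Big\}\quad\text{if } d\ge3,\tag{1.3}$$
up to a factor $|\log h|^{1/2}$ if the two entries of the minimum agree. On quasi-uniform triangulations whose side normals avoid some direction, for instance the usual uniform ones, no larger exponent is valid on all bounded sets of data. Table 1 lists some cases. For $p=2$ the exponent is at least twice that in (1.1), and if $d\ge3$ it changes its form at $\beta=(\sqrt{17}-3)/4$.

TABLE 1. *The exponent $\kappa$ for some classes of data.*

| Data | $d=2$ | $d\ge3$ |
|---|---|---|
| $L^p$, $2<p\le\infty$ | $\frac{p-1}{3p-1}$ | $\min\{\frac{p-1}{3p-1},\frac{p-2}{2}\}$ |
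| $\operatorname{Lip}(\beta;L^2)$, $0<\beta\le\frac12$ | $\frac{1+2\beta}{5+2\beta}$ | $\min\{\frac{1+2\beta}{5+2\beta},\beta\}$ |
| $\operatorname{Lip}(\beta;L^2)$, $\frac12\le\beta\le1$ | $\frac{\beta}{1+\beta}$ | $\frac{\beta}{1+\beta}$ |

As in [WL11, Bar12], we start from the interpolant of a mollification of $u$. For a smoothing radius $\varepsilon$ this increases the total variation only by $O(h^2/\varepsilon^2)$, which suffices if $\beta\ge1/p$ or if $u$ is bounded. For rough data and $d\ge3$, however, $u$ may have features of all sizes $r\ge h$, with heights of order $1/r$, and each size calls for a different radius. We show that the parts of the level sets which are irregular at scale $r$ carry variation $O(r^{q-2})$. We then choose the radius as a function of both the point and the level.

The lower bounds reflect two obstructions. The first consists of spikes that fit into single elements. The second consists of interfaces which are so expensive to resolve in their correct position that the discrete solution displaces them.

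The estimate (1.1) adapts the finite difference analysis of Wang and Lucier [WL11]; see also [LM12]. For the method considered here, the best published rate that we know of is $h^{1/4}$, for bounded data on star-shaped domains; see [Bar15, Chapter 10] and cf. [BNS14]. The rate $h^{1/2}$ is available for the anisotropic total variation on Cartesian meshes [BNS15], and for Crouzeix–Raviart elements if the data are bounded and a Lipschitz continuous dual solution exists [CP20]. The latter condition is examined in [BTW22, BK22]. The quadratic cost of smearing out a single straight jump underlies the energy error $h^{2/3}$ found for finite differences by Caillaud and Chambolle [CC23]; see also the survey [CP21]. Our density lemma is a version of a classical argument of De Giorgi. Such estimates were applied to level sets of total variation minimizers in [CDPP17, IMS18], and boundedness of minimizers under an $L^d$ condition is known from [BIM23].

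The paper is organized as follows. Section 2 fixes the notation and collects standard facts. Section 3 states the error estimates and treats the cases in which one smoothing radius is enough. Section 4 analyzes the level sets and completes the proofs. Lower bounds are the subject of section 5.

## 2. Preliminaries.

The letter $c$ stands for positive constants that do not depend on $h$. They may depend on $d,\alpha,\beta,p$, the mesh constants, and the bound $M$ on the data. We write $\|\cdot\|_p$ for the $L^p$ norm, $p'$ for the conjugate exponent, $(\cdot,\cdot)$ for the $L^2$ product, $\langle v\rangle_A$ for the mean of $v$ over $A$, and $\mathcal N_r(A)$ for the open $r$-neighborhood of $A$.

**2.1. Finite element spaces.** Let $(\mathcal T_h)$ be a shape-regular family of conforming simplicial triangulations of $\Omega$, with $h_T=\operatorname{diam}T$ and $h=\max h_T$. Let $\mathcal S^1(\mathcal T_h)$ be the space of continuous, piecewise affine functions. On every element $T$ the nodal interpolant satisfies (cf. [BS08])
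$$|\mathcal I_hv|+h_T|\nabla\mathcal I_hv|\le c\sup_T|v|,\qquad |v-\mathcal I_hv|+h|\nabla(v-\mathcal I_hv)|\le ch^2\sup_T|D^2v|.\tag{2.1}$$

**2.2. Periodic extension.** Functions and triangulations are extended by even reflection to the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$. By uniqueness, the continuous and discrete minimizers on $\mathbb T$ are even. The energy of an even function on $\mathbb T$ is $2^d$ times its energy on $\Omega$, so these minimizers are the extensions of $u$ and $u_h$. Until the end of section 4 we therefore work on $\mathbb T$, where comparison functions need not be even.

With $\delta_yv=v(\cdot+y)-v$, the space $\operatorname{Lip}(\beta;L^p)$ is defined by the norm
$$\|v\|_{\beta,p}=\|v\|_p+\sup_{y\neq0}|y|^{-\beta}\|\delta_yv\|_p.$$
In particular, $\operatorname{Lip}(0;L^p)=L^p$. For $v\in BV$, an open set $A$, and $|y|\le r$ we have (cf. [AFP00])
$$\int_A|\delta_yv|\,\mathrm dx\le|y|\,|Dv|(\mathcal N_r(A)).\tag{2.2}$$

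**2.3. Optimality conditions.** Set $f=\alpha(g-u)$. Since the total variation is convex and positively homogeneous, minimality of $u$ is equivalent to
$$\mathcal B(v):=\|Dv\|-(f,v)\ge0\ \text{ for all } v\in BV\cap L^2,\qquad \mathcal B(u)=0.\tag{2.3}$$
Expanding the square gives
$$E(v)-E(u)=\mathcal B(v)+(\alpha/2)\|v-u\|_2^2.\tag{2.4}$$
The next property is well known, cf. [ACM04].

LEMMA 2.1 (stability). *If $u,\tilde u$ are the minimizers for $g,\tilde g\in L^p(\mathbb T)$, $2\le p\le\infty$, then $\|u-\tilde u\|_p\le\|g-\tilde g\|_p$.*

*Proof.* Let $e=u-\tilde u$ and $\Phi\in C^1(\mathbb R)$ with $0\le\Phi'\le1$. The chain rule, mollification, and lower semicontinuity give
$$\|D(u-\Phi(e))\|+\|D(\tilde u+\Phi(e))\|\le\|Du\|+\|D\tilde u\|.$$
With (2.3) this yields $(f-\tilde f,\Phi(e))\ge0$, i.e., $(e,\Phi(e))\le(g-\tilde g,\Phi(e))$. By scaling and approximation we may take $\Phi(e)=\operatorname{sgn}(e)\min\{|e|,k\}^{p-1}$. Hölder's inequality and $k\to\infty$ prove the claim for $p<\infty$, and $p=\infty$ follows in the limit. ∎

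Choosing $\tilde g=0$ and $\tilde g=g(\cdot+y)$, and using $E(u)\le E(0)$, we find
$$\|u\|_{\beta,p}\le\|g\|_{\beta,p},\qquad\|f\|_{\beta,p}\le2\alpha\|g\|_{\beta,p},\qquad\|Du\|\le(\alpha/2)\|g\|_2^2.\tag{2.5}$$

**2.4. Mollification.** Let $\rho$ be the multiple of $(1-|x|^2)_+^4$ with integral one, and let $\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$. Then $|\nabla\rho|^2\le c\rho$. Since $\rho$ is even,
$$(a,b-\rho_\varepsilon*b)=\frac12\int\rho_\varepsilon(y)\,(\delta_ya,\delta_yb)\,\mathrm dy\tag{2.6}$$
for $a,b\in L^2$. With $c_\rho=\|\nabla\rho\|_1$ we have for every $r>0$ that
$$\|\rho_r*f\|_\infty\le c_\rho/r,\qquad\|f-\rho_r*f\|_p\le r^\beta\|f\|_{\beta,p}.\tag{2.7}$$
The first bound follows by testing (2.3) with periodized translates of $\pm\rho_r$.

## 3. Error estimates.

The following two theorems hold on $\Omega=(0,1)^d$ for every shape-regular family of triangulations.

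THEOREM 3.1 (approximation). *Let $d\ge2$, $0\le\beta\le1$, $2\le p\le\infty$, $(\beta,p)\ne(0,2)$, and let $\kappa$ be given by (1.2)–(1.3). If $\|g\|_{\beta,p}\le M$, then*
$$(\alpha/2)\|u-u_h\|_2^2\le E(u_h)-E(u)\le ch^{2\kappa}L_h,$$
*where $L_h=1+|\log h|$ if $d\ge3$ and $s/(2+s)=(q-2)/2$, and $L_h=1$ otherwise.*

THEOREM 3.2 (square integrable data). (i) *Let $d=2$ and let $\mathcal K\subset L^2(\Omega)$ be compact. Then $\|u-u_h\|_2\le c(\mathcal K)h^{1/5}$ for all $g\in\mathcal K$.*

(ii) *Let $d\ge2$ and $0<\beta\le1$. If $\|g\|_2+\|u\|_{\beta,2}\le M$, then $\|u-u_h\|_2\le ch^{\beta/(2+\beta)}$.*

Because of (2.4) it suffices to bound $E(u_h)-E(u)$, and because $E(u_h)\le E(0)$ we may assume that $h$ is small. We denote by $\mathcal M_\varepsilon v(x)$ the mean of $|\delta_yv(x)|$ over $|y|<2\varepsilon$.

LEMMA 3.1 (consistency). *Let $h\le\varepsilon\le1/4$, $v\in BV(\mathbb T)$, and $V=\rho_\varepsilon*v$. For every element $T$ and almost every $x\in T$,*
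$$\sup_T|V-v(x)|+(\varepsilon/h)^2\sup_T|V-\mathcal I_hV|\le c\,\mathcal M_\varepsilon v(x).\tag{3.1}$$
*If $\theta:\mathbb T\to[0,1]$ has Lipschitz constant $L$, then*
$$\int\theta|\nabla\mathcal I_hV|\,\mathrm dx\le\int\theta\,\mathrm d|Dv|+c\big((h/\varepsilon)^2+\varepsilon L\big)|Dv|\big(\mathcal N_{3\varepsilon}(\operatorname{supp}\theta)\big).\tag{3.2}$$

*Proof.* For $x'\in T$ we have $V(x')-v(x)=\int\rho_\varepsilon(x'-x-y)\delta_yv(x)\,\mathrm dy$. This identity, its second derivative in $x'$, and (2.1) give (3.1).

To prove (3.2), let $\tau=h/\varepsilon$ and $\delta>0$, and set
$$m_k(x)=\varepsilon^{-d}|Dv|(B_{k\varepsilon}(x)),\qquad W=(\rho_\varepsilon+\tau^2\rho_{3\varepsilon})*|Dv|+\delta.$$
Then $|\nabla V|\le W$ and $\tau^2m_2\le cW$. From $|\nabla\rho|^2\le c\rho$ and the Cauchy–Schwarz inequality we get
$$|D^2V|+|\nabla W|\le c\varepsilon^{-1}(Wm_3)^{1/2}.$$
For $x\in T$ and $k=2,3$ we also have $\sup_T|D^kV|\le c\varepsilon^{1-k}m_2(x)$. Hence
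$$\sup_T|D^2V|\le|D^2V(x)|+c\varepsilon^{-1}\tau m_2(x)\le c\varepsilon^{-1}(Wm_3)^{1/2}(x).$$
The functions $e=\mathcal I_hV-V$ and $\xi=\nabla V/W$ therefore satisfy
$$|e|+h|\nabla e|\le ch\tau(Wm_3)^{1/2},\quad|e|\le c\varepsilon m_3,\quad|\xi|\le1,\quad|\operatorname{div}\xi|\le c\varepsilon^{-1}(m_3/W)^{1/2}.$$
Young's inequality shows that
$$|\nabla\mathcal I_hV|\le\frac W2+\frac{|\nabla V+\nabla e|^2}{2W}\le\rho_\varepsilon*|Dv|+\delta+\xi\cdot\nabla e+c\tau^2m_3.$$
Since $e$ is Lipschitz continuous, the term that is linear in $e$ can be integrated by parts:
$$\int\theta\,\xi\cdot\nabla e\,\mathrm dx=-\int e\,(\theta\operatorname{div}\xi+\xi\cdot\nabla\theta)\,\mathrm dx\le c(\tau^2+\varepsilon L)\int_{\operatorname{supp}\theta}m_3\,\mathrm dx.$$
The last integral is at most $c|Dv|(\mathcal N_{3\varepsilon}(\operatorname{supp}\theta))$. Finally, $\int\theta\,\rho_\varepsilon*|Dv|\,\mathrm dx=\int\rho_\varepsilon*\theta\,\mathrm d|Dv|$, and $\rho_\varepsilon*\theta-\theta$ is bounded by $\varepsilon L$ and vanishes outside $\mathcal N_\varepsilon(\operatorname{supp}\theta)$. Letting $\delta\to0$ proves (3.2). ∎

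PROPOSITION 3.1 (fixed radius). *Let $0<a\le2$, $\|g\|_2\le c$, and $(\delta_yg,\delta_yu)\le c|y|^a$ for $|y|\le1$. Then $E(u_h)-E(u)\le ch^{2a/(2+a)}$.*

*Proof.* Let $\varepsilon=h^{2/(2+a)}$, $V=\rho_\varepsilon*u$, and $v_h=\mathcal I_hV$. Lemma 3.1 with $\theta=1$ shows that $\|\nabla v_h\|_1-\|Du\|$ and $\|v_h-V\|_2$ are at most $c(h/\varepsilon)^2$. With (2.6) and Jensen's inequality we obtain
$$\begin{aligned}E(v_h)-E(u)&\le c(h/\varepsilon)^2+(f,u-V)+(\alpha/2)\|u-V\|_2^2\\&\le c(h/\varepsilon)^2+\frac12\int\rho_\varepsilon(y)\,(\delta_yf+\alpha\delta_yu,\delta_yu)\,\mathrm dy.\end{aligned}$$
As $f+\alpha u=\alpha g$, the integral is at most $c\varepsilon^a$. ∎

*Proof of Theorem* 3.2(ii) *and of Theorem* 3.1 *for $\beta\ge1/p$.* For Theorem 3.2(ii) we apply the proposition with $a=\beta$. For Theorem 3.1 let $\vartheta=1/(p-1)$. Hölder's inequality, (2.2), and (2.5) give
$$(\delta_yg,\delta_yu)\le\|\delta_yg\|_p\|\delta_yu\|_1^{1-\vartheta}\|\delta_yu\|_p^{\vartheta}\le c|y|^{1+\beta-\vartheta(1-\beta)}.$$
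If $\beta\ge1/p$, the exponent equals $1+\sigma=s$. ∎

## 4. Level sets and variable smoothing.

In this section $p<\infty$. Let $\chi_t$ be the characteristic function of $\{u>t\}$ and let $P_t=|D\chi_t|$. We have $u=\int_{\mathbb R}(\chi_t-1_{t<0})\,\mathrm dt$ and, by the coarea formula, $\|Du\|=\int_{\mathbb R} P_t(\mathbb T)\,\mathrm dt$. Since (2.3) implies $(f,1)=0$, it follows that $\int\mathcal B(\chi_t)\,\mathrm dt=\mathcal B(u)=0$. Thus
$$(f,\chi_t)=P_t(\mathbb T)<\infty\quad\text{for almost every } t.\tag{4.1}$$

**4.1. Regular cubes.** For $j\ge1$ let $\mathcal Q_j$ be the partition of $\mathbb T$ into half-open dyadic cubes of side $r_j=2^{-j}$, and let $Q_j(x)$ be the cube containing $x$. The open concentric enlargements of $Q$ are denoted by $2Q$ and $3Q$. For $Q\in\mathcal Q_j$ we define
$$\omega_Q(t)=\min_{k\in\{0,1\}}\langle|\chi_t-k|\rangle_{3Q},\qquad a_Q=\int_{\mathbb R}\omega_Q(t)\,\mathrm dt,\qquad F_Q=r_j\langle|f|\rangle_{3Q}.$$
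The number $\omega_Q(t)$ is at most the mean of $|\chi_t(x)-\chi_t(x')|$ over $3Q\times3Q$. Hence $a_Q$ is at most the corresponding mean of $|u(x)-u(x')|$, and Jensen's inequality gives
$$\sum_{Q\in\mathcal Q_j}|Q|a_Q^p\le cr_j^{\beta p}\|u\|_{\beta,p}^p.\tag{4.2}$$

LEMMA 4.1 (density). *There is $c_0=c_0(d)>0$ such that the following holds for almost every $t$.*

(i) *For $Q\in\mathcal Q_j$ we have $P_t(2Q)\le c(d)r_j^{d-1}(\omega_Q(t)+F_Q)$.*

(ii) *If $\omega_Q(t)<c_0$ and $F_Q\le c_0$, then $\omega_{Q'}(t)<c_0$ for every dyadic child $Q'$ of $Q$.*

(iii) *For $P_t$-almost every $x$ we have $\omega_{Q_j(x)}(t)\ge c_0$ for all large $j$.*

*Proof.* Let $\phi\in C_c^\infty(3Q;[0,1])$ with $\phi=1$ on $2Q$ and $|\nabla\phi|\le c/r_j$. Testing (2.3) with $\chi_t-\phi(\chi_t-k)$ and using (4.1) gives
$$\int\phi\,\mathrm dP_t\le\int|\chi_t-k|\,(|\nabla\phi|+|f|\phi)\,\mathrm dx,$$
which is (i). Since $3Q'\subset2Q$, the relative isoperimetric inequality in $3Q'$ and (i) yield $\omega_{Q'}\le c(\omega_Q+F_Q)^{d/(d-1)}$. This proves (ii) for small $c_0$. The set $\{u>t\}$ has Lebesgue density $1/2$ at $P_t$-almost every point [AFP00, Theorems 3.59 and 3.61]. As $B_{r_j}(x)\subset3Q_j(x)$, (iii) holds for small $c_0$. ∎

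We call $Q$ *critical* if $F_Q>c_0$. We call it *$t$-regular* if it is not critical and $\omega_Q(t)\ge c_0$. The union of the $t$-regular cubes in $\mathcal Q_j$ is denoted by $R_j^t$.

LEMMA 4.2 (irregular part). *Let $\|g\|_{\beta,p}\le M$.*

(i) *The critical cubes in $\mathcal Q_j$ have total volume at most $cr_j^q$.*

(ii) *If $q>2$, then $\int_{\mathbb R}P_t(\mathbb T\setminus R_j^t)\,\mathrm dt\le cr_j^{q-2}$.*

(iii) *If no cube in $\bigcup_{j\ge j_0}\mathcal Q_j$ is critical, then $\operatorname{ess\,sup}u-\operatorname{ess\,inf}u\le c(j_0)$.*

*Proof.* Let $\Lambda=2c_\rho/c_0$ and $b_Q=\langle|f-\rho_{\Lambda r_j}*f|\rangle_{3Q}$ for $Q\in\mathcal Q_j$. By (2.7),
$$F_Q\le r_jb_Q+c_0/2,\qquad\sum_{Q\in\mathcal Q_j}|Q|b_Q^p\le cr_j^{\beta p}.$$
Critical cubes thus satisfy $c_0<F_Q\le2r_jb_Q$, and (i) follows from Chebyshev's inequality.

We claim that for $P_t$-almost every $x\notin R_j^t$ there is $i\ge j$ such that
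$$Q_i(x)\text{ is critical and }\omega_{Q_i(x)}(t)\ge2^{-d}c_0.\tag{4.3}$$
If $\omega_{Q_j(x)}(t)\ge c_0$, we take $i=j$. Otherwise Lemma 4.1(iii) provides $i\ge j$ with $\omega_{Q_i(x)}(t)<c_0\le\omega_{Q_{i+1}(x)}(t)$. Then $Q_i(x)$ is critical by Lemma 4.1(ii), and the inclusion $3Q_{i+1}(x)\subset3Q_i(x)$ gives the inequality in (4.3).

For a critical cube, Lemma 4.1(i) shows that $P_t(Q)\le c|Q|b_Q$. The set of levels with $\omega_Q(t)\ge2^{-d}c_0$ has measure at most $ca_Q$. With Hölder's inequality, (4.2), and (i) we deduce that
$$\int P_t(\mathbb T\setminus R_j^t)\,\mathrm dt\le c\sum_{i\ge j}\ \sum_{Q\in\mathcal Q_i\text{ critical}}|Q|a_Qb_Q\le c\sum_{i\ge j}r_i^{2\beta+q(1-2/p)}.$$
The exponent equals $q-2$, which proves (ii).

In the situation of (iii), the claim shows that $P_t$ is concentrated on $R_{j_0}^t$ for almost every $t$. If $\operatorname{ess\,inf}u<t<\operatorname{ess\,sup}u$, then $P_t\ne0$, so some cube in $\mathcal Q_{j_0}$ is $t$-regular. The set of such levels has measure at most $c_0^{-1}\sum_{Q\in\mathcal Q_{j_0}}a_Q\le c(j_0)$. ∎

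*Proof of Theorem* 3.2(i) *and of Theorem* 3.1 *for $d=2$, $\beta<1/p$.* In the setting of Theorem 3.1 we have $q>2=d$, so Lemma 4.2(i) excludes critical cubes for $j\ge j_0(M)$. In the setting of Theorem 3.2(i) we take $(\beta,p)=(0,2)$. By Lemma 2.1 the functions $f$ range over a compact subset of $L^2$. Since $F_Q\le\|f\|_{L^2(3Q)}$, there are no critical cubes for $j\ge j_0(\mathcal K)$. In both cases Lemma 4.2(iii) gives $\|\delta_yu\|_\infty\le c$, and hence
$$(\delta_yg,\delta_yu)\le\|\delta_yg\|_p\|\delta_yu\|_\infty^{1/p}\|\delta_yu\|_1^{1-1/p}\le c|y|^{\beta+1-1/p}.$$
We apply Proposition 3.1 with $a=s$ and $a=1/2$, respectively. ∎

**4.2. The comparison function.** It remains to treat $d\ge3$ and $\beta<1/p$, in which case $s=\beta+1/p'<1$. We set
$$\lambda_j=(h/r_j)^{2/(2+s)},\qquad\varepsilon_j=\lambda_jr_j,\qquad\eta_j=(h/\varepsilon_j)^2=\lambda_j^s.$$
Let $J$ be the largest index with $\lambda_J\le1/32$; for small $h$ we have $J\ge2$. Then $\lambda_J\ge1/64$ and $h\le r_J\le ch$. For $j\le J$ we have $h<\varepsilon_j$ and $h/r_j\le\lambda_j\le\eta_j\le 1$.

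PROPOSITION 4.1 (variable radius). *If $\beta<1/p$, $q>2$, and $\|g\|_{\beta,p}\le M$, then*
$$E(u_h)-E(u)\le cA_h,\qquad A_h=\sum_{j=1}^J\eta_jr_j^{q-2}.$$

*Proof. Step 1: a partition of unity for each level.* For $j<J$ let
$$\Theta_j^t=\min\big\{1,\big(2-8\operatorname{dist}(\cdot,R_j^t)/r_j\big)_+\big\},$$
with $\Theta_j^t=0$ if $R_j^t$ is empty, and let $\Theta_J^t=1$. The functions
$$\theta_j^t=\Theta_j^t\prod_{i<j}(1-\Theta_i^t),\qquad1\le j\le J,$$
are nonnegative, sum to one, and have Lipschitz constants at most $16/r_j$. As functions of $t$ they take finitely many values, each on a measurable set. We set
$$Y_j^t=\mathcal N_{\varepsilon_j}(\operatorname{supp}\theta_j^t),\qquad Z_j^t=\mathcal N_{3\varepsilon_j}(\operatorname{supp}\theta_j^t).$$
For $j\ge2$ the support of $\theta_j^t$ has distance at least $r_j/4>3\varepsilon_j$ from $R_{j-1}^t$. Lemma 4.2(ii), or (2.5) if $j=1$, therefore gives
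$$\int P_t(Z_j^t)\,\mathrm dt\le cr_j^{q-2}.\tag{4.4}$$

*Step 2: localized differences.* For $|y|\le2\varepsilon_j$ define
$$\Delta_{j,y}(x)=\int1_{Y_j^t}(x)\,|\delta_y\chi_t(x)|\,\mathrm dt.$$
We claim that
$$\|\Delta_{j,y}\|_k^k\le c\lambda_jr_j^{q-k}\qquad\text{for }1\le k\le p.\tag{4.5}$$
By Hölder's inequality it is enough to consider $k=1$ and $k=p$. The case $k=1$ follows from (2.2) and (4.4). For $k=p$ note that $q-p=\beta p$. If $j=J$, the claim then follows from $\Delta_{J,y}\le|\delta_yu|$ and $\lambda_J\ge1/64$.

Let $j<J$. For $Q\in\mathcal Q_j$ let $I_Q$ be the set of levels $t$ for which $Q$ is $t$-regular, so that $|I_Q|\le a_Q/c_0$. With $Q^\sharp=\mathcal N_{r_j/4+\varepsilon_j}(Q)$ we have
$$\Delta_{j,y}\le\sum_{Q\in\mathcal Q_j}\psi_Q,\qquad\psi_Q=1_{Q^\sharp}\int_{I_Q}|\delta_y\chi_t|\,\mathrm dt\le|I_Q|.$$
Since $\mathcal N_{2\varepsilon_j}(Q^\sharp)\subset2Q$ and $P_t(2Q)\le cr_j^{d-1}$ for almost every $t\in I_Q$, (2.2) gives $\|\psi_Q\|_1\le c\lambda_j|Q||I_Q|$. Hence $\|\psi_Q\|_p^p\le c\lambda_j|Q|a_Q^p$. The sets $Q^\sharp$ have bounded overlap, so (4.2) proves (4.5).

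In particular, $\|\Delta_{j,y}\|_{p'}\le c\lambda_j^{1/p'}r_j^{q-2-\beta}$. Using (2.5), and (2.7) with $r=r_j$, we infer that
$$\begin{aligned}(|\delta_yf|,\Delta_{j,y})&\le c\varepsilon_j^\beta\|\Delta_{j,y}\|_{p'}\le c\eta_jr_j^{q-2},\\(|f|,\Delta_{j,y})&\le cr_j^\beta\|\Delta_{j,y}\|_{p'}+cr_j^{-1}\|\Delta_{j,y}\|_1\le cr_j^{q-2}.\end{aligned}\tag{4.6}$$
Let $\Delta_j^t=1_{Y_j^t}\mathcal M_{\varepsilon_j}\chi_t$ and $\Delta_j=\int\Delta_j^t\,\mathrm dt$. Then $\Delta_j$ is the mean of $\Delta_{j,y}$ over $|y|<2\varepsilon_j$, so it satisfies (4.5) and the second estimate in (4.6).

*Step 3: construction.* We define
$$V_j^t=\rho_{\varepsilon_j}*\chi_t,\qquad v^t=\sum_{j=1}^J\theta_j^tV_j^t,$$
$$v=\int(v^t-1_{t<0})\,\mathrm dt,\qquad v_h=\int(\mathcal I_hv^t-1_{t<0})\,\mathrm dt.$$
At every point $\int|v^t-1_{t<0}|\,\mathrm dt\le\sum_j\rho_{\varepsilon_j}*|u|$. Hence both integrals exist and $v_h\in\mathcal S^1(\mathcal T_h)$.

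Fix an element $T$ and $x\in T$. Since the $\theta_j^t$ sum to one, we have on $T$
$$v^t=\sum_j\theta_j^t(x)V_j^t+\varphi,\qquad\varphi=\sum_j\big(\theta_j^t-\theta_j^t(x)\big)\big(V_j^t-\chi_t(x)\big).$$
Only those $j$ contribute for which $T$ meets $\operatorname{supp}\theta_j^t$, and for them $x\in Y_j^t$. Thus (3.1) gives $\sup_T|\varphi|\le ch_T\sum_jr_j^{-1}\Delta_j^t(x)$. With (2.1), (3.1), and $h/r_j\le\eta_j$ we obtain almost everywhere
$$|\nabla\mathcal I_hv^t|\le\sum_j\theta_j^t|\nabla\mathcal I_hV_j^t|+c\sum_jr_j^{-1}\Delta_j^t\tag{4.7}$$
and, after integration in $t$,
$$|v-v_h|\le c\sum_j\eta_j\Delta_j,\qquad|u-v|\le c\sum_j\Delta_j.\tag{4.8}$$

*Step 4: the energy.* We integrate (4.7) in $x$ and $t$ and apply (3.2) to each $\chi_t$ with the weights $\theta_j^t$. The coarea formula, (4.4), and (4.5) yield
$$\|\nabla v_h\|_1\le\|Du\|+c\sum_j(\eta_j+\lambda_j)r_j^{q-2}\le\|Du\|+cA_h.$$
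By (2.6),
$$(f,u-v)=\frac12\sum_j\iint\rho_{\varepsilon_j}(y)\,\big(\delta_y(f\theta_j^t),\delta_y\chi_t\big)\,\mathrm dy\,\mathrm dt.$$
For $|y|<\varepsilon_j$ we have $|\delta_y(f\theta_j^t)|\le1_{Y_j^t}(|\delta_yf|+16\lambda_j|f|)$, so (4.6) gives $|(f,u-v)|\le cA_h$. From (4.8) and (4.6) we also get $|(f,v-v_h)|\le cA_h$. Therefore
$$\mathcal B(v_h)=\|\nabla v_h\|_1-\|Du\|+(f,u-v_h)\le cA_h.$$
Finally, (4.8), (4.5) with $k=2$, and the Cauchy–Schwarz inequality show that
$$\|u-v_h\|_2^2\le c\Big(\sum_j(\lambda_jr_j^{q-2})^{1/2}\Big)^2\le cA_h\sum_j\lambda_j^{1-s}\le cA_h,$$
because $s<1$ and the $\lambda_j\le1$ form a geometric sequence. The assertion follows from (2.4) and $E(u_h)\le E(v_h)$. ∎

*Proof of Theorem* 3.1 *for $d\ge3$, $\beta<1/p$.* The terms $r_j^{q-2}(h/r_j)^{2s/(2+s)}$ of $A_h$ form a geometric sequence. The first is of order $h^{2s/(2+s)}$ and the last is of order $h^{q-2}$. If the two exponents differ, then $A_h\le ch^{2\kappa}$. Otherwise $A_h=Jh^{2\kappa}$ with $J\le c|\log h|$. ∎

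## 5. Lower bounds.

We return to $\Omega$, where (2.3) and (2.4) hold as well, and impose the following condition.

(N) *The triangulations are quasi-uniform, and there are a unit vector $n$ and $\vartheta_0>0$ such that $|n\cdot\nu_S|\le1-\vartheta_0$ for the unit normal $\nu_S$ of every interior side $S$ of every $\mathcal T_h$.*

The condition holds for every quasi-uniform family with finitely many side directions, such as triangulations into halved squares.

THEOREM 5.1 (sharpness). *Assume* (N).

(i) *For $d,\beta,p$ as in Theorem 3.1 there are $M,c>0$ such that for every sufficiently small $h$ some $g$ with $\|g\|_{\beta,p}\le M$ satisfies $\|u-u_h\|_2\ge c^{-1}h^\kappa$.*

(ii) *Theorem 3.2(i) fails for every exponent larger than $1/5$. For $d\ge3$ it fails for every positive exponent.*

(iii) *If $1/2\le\beta\le1$, then Theorem 3.2(ii) fails for every exponent larger than $\beta/(2+\beta)$.*

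The proof rests on two examples built from radial solutions. Let $x_0$ be the center of $\Omega$, $R=|x-x_0|$, and $\nu=-\nabla R$. Let $\zeta\in C_c^\infty((0,1/2);[0,1])$, and let $U$ be nonincreasing with $U(1/2)=0$ and $\zeta=1$ on $\operatorname{supp}U'$. Set
$$u=U(R),\qquad f=-\operatorname{div}(\zeta(R)\nu)=\zeta'(R)+(d-1)\zeta(R)/R,\qquad g=u+f/\alpha.\tag{5.1}$$
Then $(f,v)=\int\zeta\nu\cdot\mathrm dDv$, so (2.3) holds and $u$ is the minimizer for $g$. We also use that for $v\in C_c^\infty(\Omega)$, $0\le\gamma\le1$, and $0<r\le1$,
$$\|v\|_{\gamma,p}\le cr^{-\gamma}\big(\|v\|_p+r\|\nabla v\|_p\big).\tag{5.2}$$

*Example* 5.1 (spikes). Assume (N) and $2<q\le d$. For small $h$ there is $g$ with $\|g\|_{\beta,p}\le c$ and $\|u-u_h\|_2^2\ge c^{-1}h^{q-2}$.

*Proof.* Every element contains a ball of radius $r=h/c_1$ for a fixed $c_1$, and there are at least $h^{-d}$ elements. Choose $N=\lceil h^{q-d}\rceil\le2h^{q-d}$ such balls $B_r(x_i)$ in distinct elements. Let $\hat u\ne0$ and $\hat g$ be fixed smooth functions as in (5.1), translated to the origin, and set
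$$u=\sum_ir^{-1}\hat u((\cdot-x_i)/r),\qquad g=\sum_ir^{-1}\hat g((\cdot-x_i)/r).$$
The sum of the correspondingly translated and dilated fields $\zeta\nu$ shows that (2.3) holds. We have $\|g\|_p+r\|\nabla g\|_p\le c(Nr^{d-p})^{1/p}\le cr^\beta$, so $\|g\|_{\beta,p}\le c$ by (5.2). On each ball $u_h$ is affine, whereas $\hat u$ is not affine on the unit ball. Hence $\|u-u_h\|_2^2\ge c^{-1}Nr^{d-2}\ge c^{-1}h^{q-2}$. ∎

*Example* 5.2 (displaced interfaces). Assume (N). Let $2\le p\le\infty$, $0\le\gamma\le\beta\le1$, and $s_\gamma=s-\beta+\gamma$. For small $h$ there is $g$ with
$$\|g\|_{\gamma,p}+\|u\|_{\beta,p}\le c,\qquad\|u-u_h\|_2\ge c^{-1}h^{s_\gamma/(2+s_\gamma)}.$$

*Proof.* Let $K\ge12$ be a number that is fixed at the end. In this proof $c$ does not depend on $K$, and $h$ is small depending on $K$.

*Step 1: the data.* Note that $1/2\le s_\gamma\le1+\sigma$. We set
$$\mu=h^{2s_\gamma/(2+s_\gamma)},\qquad\varepsilon=K^{-1}\mu^{1/s_\gamma},\qquad\ell=\mu^{1/(1+\sigma)},\qquad\eta=K^2\mu.$$
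Then $\ell\ge K\varepsilon\ge h$ and $\eta=(h/\varepsilon)^2$. Let $N=\lceil\ell^{-\sigma}/300\rceil$ and $m=\lceil(\ell/\varepsilon)^\sigma/12\rceil$. The numbers $N$ and $Nm$ are comparable to $\ell^{-\sigma}$ and $\varepsilon^{-\sigma}$, and we have $1/(10N)\ge15\ell$ and $\ell/m\ge6\varepsilon$. For $0\le i<N$ and $0\le k<m$ put
$$a_i=\frac15+\frac{i}{10N},\qquad b_{ik}=a_i+\ell+\frac{k\ell}{m}.$$
The intervals $C_i=(a_i-3\ell,a_i+10\ell)$ are disjoint and lie in $(1/6,1/3)$.

We fix three smooth functions with values in $[0,1]$. The function $\zeta_0\in C_c^\infty((0,1/2))$ equals $1$ on $[1/8,3/8]$, and $\phi\in C_c^\infty((-1,2))$ equals $1$ on $[0,1]$. The function $H$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$. Define
$$\zeta(R)=\zeta_0(R)-\eta\sum_i\phi\Big(\frac{R-a_i}{3\ell}\Big)+\eta\sum_{i,k}\phi\Big(\frac{R-b_{ik}}{\varepsilon}\Big),\qquad U(R)=\frac1{Nm}\sum_{i,k}H\Big(\frac{R-b_{ik}}{\varepsilon}\Big).$$
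Then $1/2\le1-\eta\le\zeta\le1$ on $[1/8,3/8]$, and $\zeta=1$ on the intervals $[b_{ik},b_{ik}+\varepsilon]$ and $[a_i+6\ell,a_i+10\ell]$. We define $u,f,g$ by (5.1). The sets
$$I=\bigcup_i(a_i,a_i+3\ell),\qquad I'=\bigcup_{i,k}(b_{ik}-\varepsilon,b_{ik}+2\varepsilon)\subset I$$
satisfy
$$\zeta=1-\eta\ \text{ on } I\setminus I',\qquad I'+3\varepsilon\subset I\setminus I'.\tag{5.3}$$

*Step 2: norms.* Consider the oscillation of $U$ on an interval of length $t\le1$. It is at most $c\varepsilon^{\sigma-1}t$ if $t\le\varepsilon$, at most $(2+tm/\ell)/(Nm)$ if $\varepsilon\le t\le\ell$, and at most $(2+10Nt)/N$ if $t\ge\ell$. In each case it is bounded by $ct^\sigma$. Since $\|Du\|\le c$, we get for $|y|\le1$
$$\|\delta_yu\|_p\le\|\delta_yu\|_\infty^{1-1/p}\|\delta_yu\|_1^{1/p}\le c|y|^{\sigma(1-1/p)+1/p}\le c|y|^\beta.$$
Each of the two sums in $\zeta$ consists of at most $cr^{-\sigma}$ disjoint bumps of width comparable to $r$, where $r=\ell$ or $r=\varepsilon$. Its contribution $f_r$ to $f$ satisfies
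$$\|f_r\|_p+r\|\nabla f_r\|_p\le c\eta r^{-1+(1-\sigma)/p}=c\eta r^{\gamma-s_\gamma}\le cK^4r^\gamma,$$
because $\eta=K^{2+s_\gamma}\varepsilon^{s_\gamma}$. By (5.2), $\|f\|_{\gamma,p}+\|g\|_{\gamma,p}+\|u\|_{\beta,p}\le cK^4$.

*Step 3: a displaced competitor.* Let $\tilde u=N^{-1}\sum_i1_{\{R<a_i+8\ell\}}$ and $v_h=\mathcal I_h(\rho_\ell*\tilde u)$. We have $(f,\tilde u)=\|D\tilde u\|\le c$. The difference $\tilde u-v_h$ is supported in the shells $a_i+6\ell\le R\le a_i+10\ell$. There $f$ coincides with the fixed smooth function $f_0=-\operatorname{div}(\zeta_0\nu)$, which satisfies $|f_0-\rho_\ell*f_0|\le c\ell^2$. Lemma 3.1 thus gives
$$\mathcal B(v_h)=\|\nabla v_h\|_1-\|D\tilde u\|+(f_0,\tilde u-v_h)\le c(h/\ell)^2+c\ell^2\le c\mu.$$
Moreover, $|u-v_h|\le1/N$ where $R\in\bigcup_iC_i$, and $u=v_h$ elsewhere. Hence $\|u-v_h\|_2^2\le c\ell/N\le c\mu$. By (2.4) and the minimality of $u_h$,
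$$\mathcal B(u_h)+\|u-u_h\|_2^2\le c\mu.\tag{5.4}$$
For $w=|\nabla u_h|$ and small $h$ it follows that
$$\|w\|_1=\mathcal B(u_h)+\|Du\|+(f,u_h-u)\le c+cK^4\mu^{1/2}\le c.$$

*Step 4: the discrete solution is almost flat on $I$.* We have
$$\mathcal B(u_h)=\int_\Omega(1-\zeta)w+\zeta\,(w-\nu\cdot\nabla u_h)\,\mathrm dx,\tag{5.5}$$
and both terms in the integrand are nonnegative. Let $A=\{1/8<R<3/8\}$. Since $|\nabla u_h-w\nu|^2=2w(w-\nu\cdot\nabla u_h)$, the Cauchy–Schwarz inequality and (5.4) give
$$\int_A|\nabla u_h-w\nu|\,\mathrm dx\le c\mu^{1/2}.$$

Let $\Gamma$ be the set of unit vectors $\xi$ with $|\xi-n|<\vartheta_0/2$, and let $\Sigma=\{x_0+R\xi:1/6<R<1/3,\ \xi\in\Gamma\}$. Consider a side $S=T_+\cap T_-$ containing a point $x_S\in\Sigma$. The tangential part of $\nabla u_h$ is continuous across $S$, and by (N) the tangential part of $\nu(x_S)$ has length at least $c^{-1}$. The jump of $w$ across $S$ therefore satisfies
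$$|[w]_S|\le c\sum_\pm\big|\nabla u_h|_{T_\pm}-w|_{T_\pm}\nu(x_S)\big|.$$
For small $h$ we have $T_\pm\subset A$ and $|\nu-\nu(x_S)|\le ch$ on $T_\pm$. Quasi-uniformity yields
$$|S|\,|[w]_S|\le c\int_{T_+\cup T_-}h^{-1}|\nabla u_h-w\nu|+w\,\mathrm dx.$$
Summing over these sides and using $h\le\mu^{1/2}$, we obtain $|Dw|(\Sigma)\le c\mu^{1/2}/h=c/(K\varepsilon)$. In polar coordinates this shows that
$$W(R)=\int_\Gamma w(x_0+R\xi)\,\mathrm d\xi$$
has variation at most $c/(K\varepsilon)$ on $(1/6,1/3)$. From (5.3)–(5.5) we get $\int_{I\setminus I'}W\,\mathrm dR\le c\mu/\eta=cK^{-2}$. Translating $I'$ by $3\varepsilon$ then gives
$$\int_IW\,\mathrm dR\le2\int_{I\setminus I'}W\,\mathrm dR+3\varepsilon\,\frac{c}{K\varepsilon}\le\frac cK.\tag{5.6}$$

*Step 5: conclusion.* For $R\in(a_i,a_i+\ell)$ we have $U(R)-U(R+2\ell)=1/N$. With $e=u-u_h$ this implies, for almost every $\xi\in\Gamma$,
$$\frac1N\le\int_{a_i}^{a_i+3\ell}w(x_0+t\xi)\,\mathrm dt+|e(x_0+R\xi)|+|e(x_0+(R+2\ell)\xi)|.$$
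We average over $R$, integrate over $\Gamma$, and sum over $i$. With (5.6), $|I|=3N\ell$, and the Cauchy–Schwarz inequality we find
$$|\Gamma|\le c/K+c(N/\ell)^{1/2}\|e\|_2.$$
Fixing $K$ with $c/K\le|\Gamma|/2$ gives $\|e\|_2^2\ge c^{-1}\ell/N\ge c^{-1}\mu$. ∎

*Proof of Theorem* 5.1. If $\kappa=s/(2+s)$, then (i) is Example 5.2 with $\gamma=\beta$. Otherwise $d\ge3$ and $\kappa=(q-2)/2<1/2$, so $q<d$ and Example 5.1 applies.

For $\beta>0$, closed balls of $\operatorname{Lip}(\beta;L^2)$ are compact in $L^2(\Omega)$ by the Kolmogorov–Riesz theorem. As $\beta\to0$, the corresponding exponent $\kappa$ tends to $1/5$ if $d=2$ and to $0$ if $d\ge3$. Thus (i) implies (ii).

Assertion (iii) is Example 5.2 with $p=2$ and $\gamma=0$, since $s_0=\beta$ for $\beta\ge1/2$. ∎

*Remark* 5.1. (i) The data in both examples depend on $h$. The lower bounds concern estimates that are uniform over a class of data, and a particular datum may give faster convergence.

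(ii) We have not decided whether the logarithm in the borderline case of Theorem 3.1 is necessary.

(iii) The shape of $\Omega$ enters the upper bounds through the reflection in section 2.2. General Lipschitz domains are not covered.
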